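\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Exact Cost of Learning in Prophet Inequalities,\\ with and without a Parametric Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prophet inequalities with $n$ i.i.d.\ rewards from $F_\theta=1-e^{-\theta\phi}$ and no offline samples. For known $\phi$ and unknown $\theta$, Kim, Grebennikova and Perchet showed how to obtain a $1-\delta$ fraction of the full-information limiting ratio. We strengthen this theorem in two directions. First, we find the exact asymptotic cost of not knowing $\theta$. A sequential plug-in policy has regret $(\frac{1-\gamma}{2}+o(1))(v_{n+1}-v_n)\log^3n$, where $v_n$ is the full-information value and $\gamma$ is the extreme-value index. No policy has a smaller constant on a set of parameters of positive measure. For Pareto rewards, the convergence rate improves from $\log n/\sqrt n$ to the optimal $\log^3n/n$. Second, the $1-\delta$ guarantee needs no knowledge of $\phi$: one policy attains it for every distribution whose upper quantile function is regularly varying with index below one. In that setting, however, no policy attains $\delta=0$, even if the tail index is known.
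\end{abstract}

\section{Introduction}

In the i.i.d.\ prophet problem, $n$ rewards arrive one at a time, and exactly one may be taken, at the moment it arrives. Performance is measured against the expected maximum. When the distribution is known, dynamic programming (DP) is optimal and secures a fraction of about $0.745$ in the worst case \citep{hill1982,correa2017}. When it is arbitrary and unknown, the best fraction is $1/e$ \citep{correa2019}.

More is possible if the distribution stays fixed as $n$ grows. For a heavy tail with extreme-value index $\beta\in(0,1)$, the ratio of the DP policy tends to
\begin{equation}\label{eq:rho}
\rho(\beta):=\frac{(1-\beta)^{-\beta}}{\Gamma(1-\beta)},
\end{equation}
and for lighter tails it tends to $\rho(0)=1$ \citep{kennedy1991}. \citet{kim2026} showed that this limit can be learned online in the family $F_\theta=1-e^{-\theta\phi}$ with $\phi$ known. Their policy estimates $\theta$ once and then commits to DP thresholds. Their main theorem gives a limiting ratio of at least $(1-\delta)\rho$ for any chosen $\delta>0$. For Pareto rewards their error term has order $\sqrt{\log(1/\delta)}\log n/\sqrt n$. They give no lower bound on the cost of learning $\theta$.

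Two questions remain: \emph{how much reward must be lost when $\theta$ is unknown, and what can still be achieved when $\phi$ is unknown too?} We answer both.
\begin{itemize}
\item \textbf{The exact cost of an unknown parameter.}
On the whole family of \citet{kim2026}, a policy with no tuning parameter loses as much as a fully informed player who skips $(\frac{1-\gamma}2+o(1))\log^3n$ rewards (Theorem~\ref{thm:upper}). A lower bound for all randomized policies matches the rate and the constant (Theorem~\ref{thm:lower}). In the same units, every explore-then-commit policy loses $\Omega(\sqrt n\log n)$ rewards (Proposition~\ref{prop:etc}).

\item \textbf{The $1-\delta$ guarantee without a model.}
A policy that is given only $n$ and $\delta$ attains $(1-\delta)\rho$ for all $\phi$ and $\theta$ at once. It does so for every distribution with a regularly varying upper quantile function of index in $[0,1)$, with no smoothness condition (Theorem~\ref{thm:free}).

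\item \textbf{Exact optimality is impossible without a model.}
No policy attains $\rho$ for all $\phi$, even when the tail index is known. A policy that attains $\rho$ whenever the tail is eventually exactly Pareto has $\liminf$ ratio zero for some other distribution with the same index (Theorem~\ref{thm:impossible}).
\end{itemize}

\section{Related Work}

\paragraph{Full-information asymptotics.}
\citet{kennedy1991} determined the growth of the DP values in the three extreme-value domains. \citet{kim2026} derived these asymptotics for the exponential-type family, uniformly in the parameter. We also need the derivative of the thresholds with respect to the parameter, which we compute in Lemma~\ref{lem:dp}.

\paragraph{Unknown distributions.}
The $1/e$ bound of \citet{correa2019} uses unrestricted distributions that depend on $n$. Our impossibility result uses one fixed distribution with a regular tail. \citet{goldenshluger2022} gave rank-based rules whose ratio tends to one in the Gumbel and reverse-Weibull domains. They also observed that ratio one is out of reach in the Fr\'echet domain, which is so even with full information. \citet{kim2026} proved that rank-based rules stay a fixed distance below $\rho(\beta)$ there. Theorem~\ref{thm:free} shows that this gap comes from using only ranks, and not from the lack of a parametric model.

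\paragraph{Stopping with an unknown parameter.}
Besides \citet{kim2026}, the closest works are the following. \citet{martinsek1984} treated exponential rewards with a sampling cost. \citet{russo2021} found how much exploration gives vanishing relative regret in a discounted location model, and mentioned continual re-estimation as a possible refinement. \citet{paindaveine2026} obtained an exact minimax constant, at rate $n^{-1/2}$, for the sequential plug-in rule in the Bernoulli last-success problem. \citet{ano2026} studied best-choice problems with unknown normal parameters. None of these determines the optimal regret for the expected reward over a finite horizon.

\paragraph{Techniques.}
Measuring a loss in observations follows the notion of deficiency of \citet{hodges1970}. Our regret decomposition is a standard performance-difference identity; compare the compensated coupling of \citet{vera2021}. Summing estimation costs of order $1/t$ to get a bound for almost every parameter is familiar from universal prediction \citep{rissanen1984}. Our model-free thresholds use an index estimate in the style of \citet{pickands1975} and the quantile extrapolation of \citet{weissman1978}. The impossibility proof uses Le Cam's contiguity and perturbations of the far tail, as lower bounds for tail estimation do \citep{hall1984}.

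\section{Problem Statement}

Let $X_1,\dots,X_n$ be i.i.d.\ nonnegative rewards with distribution function $F$ and finite mean. A policy is a stopping time $\tau\in\{1,\dots,n\}$ that may use an independent random seed. Taking no reward is never better than taking $X_n$, so we omit that option. With $k$ rewards still to come, the full-information value $v_k$ is given by
\[
v_0=0,\qquad v_{k+1}=\E\max\{X_1,v_k\}=v_k+\Delta_k,\qquad \Delta_k:=\int_{v_k}^\infty(1-F(x))\,dx .
\]
Thus $\Delta_k$ is the value of one more observation. It is nonincreasing in $k$, so $\Delta_n\le v_n/n$ and $v_n\le nv_1$.

\paragraph{Online stopping objective.}
Put $\OPT_n=\E\max_{t\le n}X_t$. We define
\[
\CR_n(\tau;F)=\frac{\E X_\tau}{\OPT_n},\qquad \CR_n^*(F)=\frac{v_n}{\OPT_n},\qquad R_n(\tau;F)=v_n-\E X_\tau .
\]
The regret $R_n$ is the part of the loss that is due to learning: $\CR_n^*-\CR_n=R_n/\OPT_n$.

\begin{definition}[Exponential-type family; \citealp{kim2026}]
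Let $0\le x_0<x_F\le\infty$, and let $\phi:[x_0,x_F)\to[0,\infty)$ be an increasing bijection with inverse $\psi$. For $\theta>0$, put $F_\theta(x)=1-e^{-\theta\phi(x)}$ on $[x_0,x_F)$.
\end{definition}

\begin{assumption}[Endpoint regularity]\label{ass}
For large $y$, the function $\psi$ is twice differentiable with $\psi'(y)>0$, and $\psi''(y)/\psi'(y)\to c\in\mathbb R$. The parameter lies in $\Theta:=(\max\{c,0\},\infty)$.
\end{assumption}

The assumption of \citet{kim2026} implies this one, with $c=c_+$ for unbounded support and $c=-c_-$ for bounded support in their notation. It is in force whenever we discuss $F_\theta$. We write $\theta$ for $F_\theta$ in $R_n$ and $\CR_n$, and set
\[
\mu=1/\theta,\qquad \mathcal M=\{1/\theta:\theta\in\Theta\},\qquad \gamma=c/\theta<1 .
\]

\section{Preliminary Results}

\subsection{Estimator and Concentration}

The variables $Y_t=\phi(X_t)$ are exponential with mean $\mu$. Let $\widehat\mu_s=s^{-1}\sum_{t\le s}Y_t$ and $\xi_s=\widehat\mu_s/\mu-1$. Since $e^{-z}/(1-z)\le e^{z^2}$ for $|z|\le1/2$, we have $\E e^{a\xi_s}\le e^{a^2/s}$ for $|a|\le s/2$. Hence, for $x\in(0,1]$ and fixed $q,C\ge0$,
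\begin{equation}\label{eq:conc}
\E\xi_s^2=\frac1s,\qquad \PP(|\xi_s|\ge x)\le2e^{-sx^2/4},\qquad \E\bigl[|\xi_s|^qe^{C\sqrt s|\xi_s|}\bigr]=O(s^{-q/2})\quad(s\to\infty).
\end{equation}

\subsection{Regret Decomposition}

The next lemma charges the regret to individual decisions. It is proved in Appendix~\ref{app:regret}.

\begin{lemma}\label{lem:regret}
For every $F$ and every policy, $R_n=\sum_{t=1}^{n-1}R_{n,t}$, where
\[
R_{n,t}=\E\bigl[\one\{\tau=t\}(v_{n-t}-X_t)^++\one\{\tau>t\}(X_t-v_{n-t})^+\bigr].
\]
If $\Delta_n>0$, then for every integer $t\le n/4$,
\begin{equation}\label{eq:early}
\PP(\tau\le t)\le t\bigl(1-F(v_{\lfloor n/2\rfloor})\bigr)+\frac{4R_n}{n\Delta_n}.
\end{equation}
\end{lemma}

\subsection{Sensitivity of the DP Thresholds}

Write $v_k(\mu)$ for the DP value under $F_{1/\mu}$. For $k\ge1$, let $y_k(\mu)=\phi(v_k(\mu))$ and $p_k=e^{-y_k/\mu}=\PP(X_1>v_k)$.

\begin{lemma}\label{lem:dp}
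The following hold uniformly for $\mu$ in any compact interval of $\mathcal M$.
\begin{enumerate}[label=(\alph*),nosep]
\item $(1-\gamma)\Delta_k\sim\mu\psi'(y_k)p_k$ and $kp_k\to1-\gamma$ as $k\to\infty$.
\item There is a constant $C$ such that $1\le\Delta_j/\Delta_k\le(k/j)^C$ for all $1\le j\le k$.
\item For large $k$, $y_k$ is continuously differentiable in $\mu$, and $y_k'(\mu)\sim\log k$.
\end{enumerate}
\end{lemma}

Part (a) is essentially contained in \citet{kennedy1991} and \citet{kim2026}. Part (c) is the key to the exact constant: to leading order, the sensitivity does not depend on $\phi$. All three parts are proved in Appendix~\ref{app:dp}.

\section{Optimal Regret}

The cost of learning $\theta$ turns out to be
\[
\Lambda_n(\theta):=\frac{1-\gamma}{2}\,\Delta_n\log^3n .
\]
By Lemma~\ref{lem:dp}(b), $v_n-v_{n-d}\sim d\Delta_n$ when $1\le d=o(n)$. So $\Lambda_n$ is asymptotically the loss from shortening the horizon by $\frac{1-\gamma}2\log^3n$ stages. We begin with the lower bound.

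\begin{theorem}[Lower bound]\label{thm:lower}
Let $(\tau_n)$ be any sequence of policies, possibly randomized and possibly depending on $\phi$. For every Borel set $B\subset\Theta$ of positive Lebesgue measure,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in B}\frac{R_n(\tau_n;\theta)}{\Lambda_n(\theta)}\ge1 .
\]
Consequently, $\limsup_nR_n(\tau_n;\theta)/\Lambda_n(\theta)\ge1$ for almost every $\theta\in\Theta$.
\end{theorem}

An exceptional null set is unavoidable, because the DP policy for $\theta_0$ has no regret at $\theta_0$.

Call a policy \emph{explore-then-commit} if it rejects a deterministic number $m<n$ of rewards, and its decision at each later stage $t$ depends only on the seed, $X_1,\dots,X_m$ and $X_t$. The policy of \citet{kim2026} has this form for every choice of its parameters.

\begin{proposition}[Explore-then-commit is suboptimal]\label{prop:etc}
For every sequence of explore-then-commit policies and every $B$ as above,
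\[
\liminf_{n\to\infty}\ \sup_{\theta\in B}\frac{R_n(\tau_n;\theta)}{\Delta_n\sqrt n\log n}>0 .
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\section{Sequential Dynamic-Programming Policy for Online Learning}

Algorithm~\ref{alg:seq} rejects about $\log^2n$ rewards. It then uses the DP threshold of the current estimate, with no confidence adjustment. The estimate is frozen at time $\lfloor n/2\rfloor$. This costs only a lower-order term, and it makes the later thresholds independent of the later rewards.

\begin{algorithm}[ht]
\caption{Sequential plug-in DP}\label{alg:seq}
\begin{algorithmic}[1]
\Require horizon $n$, function $\phi$
\State $m\gets\lceil\log^2n\rceil$; \ $h\gets\lfloor n/2\rfloor$; \ reject $X_1,\dots,X_m$
\For{$t=m+1,\dots,n-1$}
\State $s\gets\min\{t-1,h\}$
\If{$\widehat\mu_s\in\mathcal M$ and $X_t\ge v_{n-t}(\widehat\mu_s)$} \Return $t$
\EndIf
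\EndFor
\State \Return $n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact regret]\label{thm:upper}
The policy $\tau$ of Algorithm~\ref{alg:seq} satisfies, uniformly on compact subsets of $\Theta$,
\[
R_n(\tau;\theta)=(1+o(1))\,\Lambda_n(\theta).
\]
In particular,
\[
\CR_n(\tau;\theta)\ge\CR_n^*(\theta)\left(1-\Bigl(\frac{1-\gamma}2+o(1)\Bigr)\frac{\log^3n}{n}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper} and covers bounded and unbounded support together. With Theorem~\ref{thm:lower}, it shows that $\inf_\tau\sup_{\theta\in B}R_n(\tau;\theta)/\Lambda_n(\theta)\to1$ for every nondegenerate compact interval $B\subset\Theta$.

The three logarithms have a simple origin. After $s$ observations, the threshold has an error of order $\log n/\sqrt s$ on the scale of $\phi$. The loss is quadratic in this error and equals about $\frac{1-\gamma}2\Delta_n\log^2n/s$. Summing over $s$ gives the third logarithm.

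\section{Online Learning without the Parametric Model}

We now drop the knowledge of $\phi$. Let $U(t)=\inf\{x:F(x)\ge1-1/t\}$ for $t>1$. For $\beta\in[0,1)$, let $\mathcal R_\beta$ be the set of distributions on $[0,\infty)$ for which $U$ is eventually positive and
\[
\lim_{t\to\infty}U(tx)/U(t)=x^\beta\qquad\text{for all }x>0 .
\]
For $\beta>0$, this is the entire Fr\'echet domain of attraction of index $\beta$ on $[0,\infty)$. The class $\mathcal R_0$ contains every bounded distribution other than the point mass at zero.

Under Assumption~\ref{ass}, $F_\theta\in\mathcal R_{\max\{\gamma,0\}}$. Indeed, $U(t)=\psi(\mu\log t)$. If $x_F=\infty$, l'H\^opital's rule gives $\psi'/\psi\to c$. If $x_F<\infty$, then $U(t)\to x_F$, and $c\le0$ because $\psi'$ is integrable at infinity.

\subsection{A model-free policy}

Algorithm~\ref{alg:free} extrapolates from two order statistics of an initial sample. Their ranks $j$ and $2j$ stay fixed as $n$ grows. The extrapolation therefore spans a bounded range of scales, and no second-order condition on the tail is needed. We write $\kappa(b)=\max\{1-b,\varepsilon\}^{-b}$ for $b\ge0$.

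\begin{algorithm}[ht]
\caption{Model-free extrapolated thresholds}\label{alg:free}
\begin{algorithmic}[1]
\Require horizon $n$, accuracy $\varepsilon\in(0,1/10]$, integer $j\ge1$, with $\varepsilon n\ge2j$
\State $m\gets\lfloor\varepsilon n\rfloor$; \ reject $X_1,\dots,X_m$
\State let $Q_1$ and $Q_2$ be the $j$-th and $2j$-th largest of these rewards
\State $\widehat\beta\gets\log_2(Q_1/Q_2)$, or $\widehat\beta\gets0$ if $Q_2=0$
\State $T_k\gets(1-2\varepsilon)\,\kappa(\widehat\beta)\,Q_1\,(jk/m)^{\widehat\beta}$ for $m\le k<n-m$
\For{$t=m+1,\dots,n-m$}
\If{$X_t\ge T_{n-t}$} \Return $t$
\EndIf
\EndFor
\State \Return $n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Model-free guarantee]\label{thm:free}
For every $\delta\in(0,1)$ there are $\varepsilon$ and $j$, depending only on $\delta$, such that the policy $\tau$ of Algorithm~\ref{alg:free} satisfies
\[
\liminf_{n\to\infty}\CR_n(\tau;F)\ge(1-\delta)\rho(\beta)\qquad\text{for all }\beta\in[0,1)\text{ and all }F\in\mathcal R_\beta .
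\]
\end{theorem}

This is the conclusion of both theorems in Section~6 of \citet{kim2026}, for a larger class and without knowledge of $\phi$ or of the tail regime. The proof is in Appendix~\ref{app:free}.

A goodness-of-fit test combines the two algorithms, so protection against a wrong model costs nothing to leading order. See Appendix~\ref{app:both}.

\begin{corollary}[Robustness to misspecification]\label{cor:both}
Given $\phi$ and $\delta\in(0,1)$, there is one sequence of policies that satisfies the conclusions of both Theorem~\ref{thm:upper} and Theorem~\ref{thm:free}.
\end{corollary}

\subsection{The factor $1-\delta$ cannot be removed}

One might hope to reach $\rho(\beta)$ by letting $\delta$ decrease slowly with $n$. No schedule does this, and neither does any other policy.

Fix $\theta>1$ and let $Y$ be exponential with rate $\theta$. Let $\mathcal P_\theta$ be the set of laws $F^b$ of $\exp(Y+b(Y))$, where $b$ is nondecreasing and $C^2$, $b(0)=0$, and $b'(y),b''(y)\to0$. Here $\psi(y)=e^{y+b(y)}$ satisfies $\psi'/\psi\to1$ and $\psi''/\psi'\to1$. So each $F^b$ meets the assumptions of \citet{kim2026} and lies in $\mathcal R_{1/\theta}$. Let $\mathcal P_\theta^0$ be the subset for which $b$ is eventually constant. These laws have an exact Pareto tail beyond some point.

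\begin{theorem}[No exactly optimal model-free policy]\label{thm:impossible}
Let $(\tau_n)$ be a sequence of possibly randomized policies with $\CR_n(\tau_n;F)\to\rho(1/\theta)$ for every $F\in\mathcal P_\theta^0$. Then there is $F\in\mathcal P_\theta$ with
\[
\liminf_{n\to\infty}\CR_n(\tau_n;F)=0 .
\]
In particular, no sequence of policies attains the limit $\rho(1/\theta)$ for every $F\in\mathcal P_\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:impossible}.

\section{Canonical Examples: Exponential, Pareto, and Bounded-Support Families}

Lemma~\ref{lem:dp}(a) gives $y_n=\mu\log\frac n{1-\gamma}+o(1)$ and $\Delta_n\sim\mu\psi'(y_n)/n$. Substituting in Theorem~\ref{thm:upper} gives the formulas below for the policy $\tau$ of Algorithm~\ref{alg:seq}. Each constant is optimal in the sense of Theorem~\ref{thm:lower}.

\subsection{Exponential Distribution}
Here $\psi(y)=y$, $\gamma=0$ and $\OPT_n\sim\mu\log n$. Hence
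\[
\CR_n^*(\theta)-\CR_n(\tau;\theta)\sim\frac{\log^2n}{2n}.
\]
For fixed $\delta$, the estimation and exploration terms of \citet{kim2026} have order $(n\log n)^{-1/3}$.

\subsection{Pareto Distribution}
Here $\psi(y)=x_0e^y$ with $x_0>0$, $\gamma=1/\theta$ and $\OPT_n\sim x_0\Gamma(1-1/\theta)n^{1/\theta}$. \citet[Appendix~A.14]{kim2026} showed that $\CR_n^*(\theta)=\rho(1/\theta)(1+O(\log n/n))$. Therefore
\[
\CR_n(\tau;\theta)=\rho(1/\theta)\left(1-\Bigl(\frac{\theta-1}{2\theta^2}+o(1)\Bigr)\frac{\log^3n}{n}\right).
\]
By Proposition~\ref{prop:etc}, the earlier rate $\log n/\sqrt n$ cannot be improved by any explore-then-commit policy.

\subsection{Bounded-Support Power Family}
Here $\psi(y)=x_F-(x_F-x_0)e^{-y}$, $\gamma=-1/\theta$ and $\OPT_n\to x_F$. Hence
\[
\CR_n^*(\theta)-\CR_n(\tau;\theta)\sim\frac{x_F-x_0}{2\theta x_F}\Bigl(1+\frac1\theta\Bigr)^{1+1/\theta}\frac{\log^3n}{n^{1+1/\theta}}.
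\]

\section{Conclusion}

When $\phi$ is known, learning $\theta$ costs the equivalent of $\frac{1-\gamma}2\log^3n$ observations, and sequential re-estimation attains this cost. When $\phi$ is unknown, every fraction $1-\delta$ of the full-information limit is attainable, but the limit itself is not.

\textbf{Limitations.}
All results are asymptotic, and we make no claim about performance at small horizons. The exact constant concerns one unknown parameter. In Theorem~\ref{thm:free}, the horizon at which the guarantee takes effect depends on $F$.

\appendix
\section{Appendix}

We write $L=\log n$ and $h=\lfloor n/2\rfloor$. The $\sigma$-field $\mathcal F_t$ is generated by the seed and $X_1,\dots,X_t$. In Appendices~\ref{app:dp}--\ref{app:upper}, $K$ and $K'$ are compact intervals of $\mathcal M$, with $K$ contained in the interior of $K'$. There, constants $C$ may change from line to line and depend on $\phi$, $K$ and $K'$, and all estimates are uniform in $\mu$.

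\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Let $Z_t=\max\{X_t,v_{n-t}\}$. Then $\E[Z_t\mid\mathcal F_{t-1}]=v_{n-t+1}$ and $\{\tau\ge t\}\in\mathcal F_{t-1}$. So the left side of
\[
\sum_{t\le\tau}(Z_t-v_{n-t+1})=X_\tau-v_n+(v_{n-\tau}-X_\tau)^++\sum_{t<\tau}(X_t-v_{n-t})^+
\]
has mean zero. This gives the decomposition; stage $n$ contributes nothing because $v_0=0$.

Suppose that $\tau\le t\le n/4$ and that none of $X_1,\dots,X_t$ exceeds $v_h$. Then $v_{n-\tau}-X_\tau\ge v_{n-t}-v_h\ge n\Delta_n/4$. By the decomposition, this event has probability at most $4R_n/(n\Delta_n)$. A union bound gives \eqref{eq:early}. \qed

\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

Let $\mu\in K$ and write $F=F_{1/\mu}$.

\paragraph{Step 1: Tail integrals.}
Apply the mean value theorem to $\log\psi'$. For every $\eta>0$ and all large $y$,
\begin{equation}\label{eq:psi}
e^{(c-\eta)u}\le\frac{\psi'(y+u)}{\psi'(y)}\le e^{(c+\eta)u}\qquad(u\ge0).
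\end{equation}
The quantity $1/\mu-c=(1-\gamma)/\mu$ is bounded away from zero on $K$. Hence, as $y\to\infty$,
\begin{equation}\label{eq:tail}
\int_y^\infty e^{-z/\mu}\psi'(z)\,dz\sim\frac{\mu\psi'(y)e^{-y/\mu}}{1-\gamma},\qquad
\int_y^\infty(z-y)e^{-z/\mu}\psi'(z)\,dz=O\bigl(\psi'(y)e^{-y/\mu}\bigr).
\end{equation}
In particular the mean is finite throughout $\mathcal M$. Extend $\phi$ by zero to $[0,x_0]$. The map $(\mu,a)\mapsto a+\int_a^{x_F}e^{-\phi(x)/\mu}dx$ is $C^1$. Indeed, the $\mu$-derivative of the integrand is dominated by $Ce^{-\phi(x)/\mu'}$ for some $\mu'\in\mathcal M$ above $K$. By induction each $v_k$ is $C^1$ in $\mu$, with
\begin{equation}\label{eq:deriv}
v_{k+1}'=F(v_k)\,v_k'+g_k,\qquad g_k:=\mu^{-2}\int_{v_k}^{x_F}\phi(x)e^{-\phi(x)/\mu}\,dx>0 .
\end{equation}
For $k\ge1$ we have $v_k\in(x_0,x_F)$. Also $v_k\uparrow x_F$, since otherwise $\Delta_k$ would be bounded away from zero while $v_k$ converged. As $v_k$ increases with $\mu$, it follows that $y_k\to\infty$ uniformly on $K$. The substitution $x=\psi(z)$ and \eqref{eq:tail} give the first claim of (a), and
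\begin{equation}\label{eq:g}
g_k=\mu^{-2}\Delta_k\,(y_k+O(1)).
\end{equation}

\paragraph{Step 2: Acceptance probabilities.}
Let $d_k=y_{k+1}-y_k$. Then
\[
\int_0^{d_k}\frac{\psi'(y_k+u)}{\psi'(y_k)}\,du=\frac{\Delta_k}{\psi'(y_k)}\sim\frac{\mu p_k}{1-\gamma}\to0 .
\]
By \eqref{eq:psi}, $d_k\to0$ and $d_k\sim\mu p_k/(1-\gamma)$. Therefore $p_{k+1}^{-1}-p_k^{-1}=(e^{d_k/\mu}-1)/p_k\to1/(1-\gamma)$. For fixed $k$, $p_k^{-1}$ is bounded on $K$. Summing gives $kp_k\to1-\gamma$ uniformly, which completes (a).

\paragraph{Step 3: Ratios of increments.}
We have $\Delta_{k+1}=\Delta_k-\int_{v_k}^{v_{k+1}}(1-F)=\int_{v_k}^{v_{k+1}}F$. Since $F$ is monotone,
\begin{equation}\label{eq:sandwich}
\frac{\Delta_k}{\Delta_{k-1}}\le F(v_k)\le\frac{\Delta_{k+1}}{\Delta_k}\le1\qquad(k\ge1).
\end{equation}
Now $p_k\le C/k$ and $p_k\le\sup_Kp_1<1$, so $F(v_k)=1-p_k\ge(k/(k+1))^C$ for a suitable $C$. Multiplying these bounds proves (b).

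\paragraph{Step 4: The derivative.}
By \eqref{eq:deriv}, $v_k'=\sum_{j=0}^{k-1}g_j\prod_{i=j+1}^{k-1}F(v_i)$. Both bounds in \eqref{eq:sandwich} telescope, so
\[
\Delta_{k-1}\sum_{j=0}^{k-1}\frac{g_j}{\Delta_j}\le v_k'\le\Delta_k\sum_{j=0}^{k-1}\frac{g_j}{\Delta_{j+1}} .
\]
Part (a) gives $y_j=\mu\log j+O(1)$, so $g_j/\Delta_j\sim(\log j)/\mu$ by \eqref{eq:g}. Part (b) gives $\Delta_{j+1}\sim\Delta_j$. Each fixed summand is bounded on $K$. Hence $v_k'\sim k\Delta_k(\log k)/\mu$. By (a), $k\Delta_k\sim\mu\psi'(y_k)$. Thus $y_k'=v_k'/\psi'(y_k)\sim\log k$. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:etc}}\label{app:lower}

We use the coordinate $\lambda=\log\mu$, which preserves null sets. After passing to a subset, we may regard $B$ as a Borel subset of $\log K$ with Lebesgue measure $|B|>0$. Represent a policy by measurable decision functions, so that $\tau$ is the first stage at which the decision is to accept. Let $f$ be the standard normal density, and put $\sigma_A=\int_0^Au^2f(u)\,du$. Note that $\sigma_A\to1/2$ as $A\to\infty$.

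\begin{lemma}[One-stage bound]\label{lem:stage}
Fix $A>0$ and let $L^3\le s<t\le n/2$. Suppose that the decision at stage $t$ depends only on the seed, $Y_1,\dots,Y_s$ and $Y_t$. Then
\[
\frac1{|B|}\int_B\frac{R_{n,t}}{(1-\gamma)\Delta_n}\,d\lambda\ge\frac{L^2}{s}\Bigl(\sigma_A-4A^2\sup_{\lambda\in B}\PP_\lambda(\tau<t)-o(1)\Bigr),
\]
where $o(1)$ is uniform in $s$, $t$ and the policy.
\end{lemma}

\begin{proof}
\emph{Step 1: Reducing the data.}
Let $\widehat\lambda=\log\widehat\mu_s$. Let $H$ consist of the seed and the vector $(Y_i/\widehat\mu_s)_{i\le s}$. For an exponential sample, $H$ is independent of $\widehat\lambda$, and its law $\pi$ does not depend on $\lambda$. Since $s\widehat\mu_s/\mu$ has a Gamma$(s,1)$ law, the variable $u=\sqrt s(\lambda-\widehat\lambda)$ has density
\[
f_s(u)=\frac{s^{s-1/2}e^{-s}}{\Gamma(s)}\exp\Bigl\{-s\bigl(e^{-u/\sqrt s}-1+u/\sqrt s\bigr)\Bigr\}.
\]
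It does not depend on $\lambda$. By Stirling's formula, $f_s/f\to1$ uniformly on $[-A,A]$.

Put $k=n-t$ and $w(b)=y_k(e^{\widehat\lambda+b/\sqrt s})$ for $|b|\le A$. Let $d(b)\in\{0,1\}$ be the decision when $Y_t=w(b)$, where $1$ means acceptance. If $[\widehat\lambda-A/\sqrt s,\widehat\lambda+A/\sqrt s]$ is not contained in $\log K'$, set $d\equiv0$ instead. In either case $d$ is determined by $(\widehat\lambda,H)$. Define
\[
I(\widehat\lambda,H,u)=\one\{|u|\le A\}\int_{-A}^A\bigl[d(b)(u-b)^++(1-d(b))(b-u)^+\bigr]\,db\in[0,4A^2].
\]

\emph{Step 2: The loss at stage $t$.}
Let $\lambda\in B$ and $|u|\le A$. For large $n$ the exceptional case above does not occur, and $w(u)=y_k(\mu)$. Lemma~\ref{lem:dp}(c) on $K'$ gives $w'(b)\sim\mu L/\sqrt s$, which tends to zero. By \eqref{eq:psi}, a wrong decision at $Y_t=w(b)$ costs
\[
|\psi(w(b))-\psi(w(u))|=(1+o(1))\,\psi'(y_k)\,\frac{\mu L}{\sqrt s}\,|b-u| .
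\]
In the coordinate $b$, the density of $Y_t$ is $\mu^{-1}e^{-w(b)/\mu}w'(b)\sim p_kL/\sqrt s$. Also $\mu\psi'(y_k)p_k\sim(1-\gamma)\Delta_k$ and $\Delta_k\ge\Delta_n$. Condition on $\mathcal F_{t-1}$ and keep only the losses from $Y_t\in[w(-A),w(A)]$. This gives
\[
\frac{R_{n,t}}{(1-\gamma)\Delta_n}\ge(1-o(1))\frac{L^2}s\,\E_\lambda[\one\{\tau\ge t\}I]\ge\frac{L^2}s\bigl(\E_\lambda I-4A^2\PP_\lambda(\tau<t)-o(1)\bigr).
\]

\emph{Step 3: Averaging over the parameter.}
The change of variables $(\lambda,u)\mapsto(\widehat\lambda,u)$ has Jacobian one. Hence
\[
\int_B\E_\lambda I\,d\lambda\ge(1-o(1))\iiint\one_B\bigl(\widehat\lambda+u/\sqrt s\bigr)\,I(\widehat\lambda,H,u)\,f(u)\,du\,\pi(dH)\,d\widehat\lambda .
\]
Replacing the indicator by $\one_B(\widehat\lambda)$ changes the integral by at most $4A^2\sup_{|z|\le A/\sqrt s}|B\,\triangle\,(B+z)|$. This tends to zero because translation is continuous in $L^1(\mathbb R)$. For fixed $(\widehat\lambda,H)$, take the cheaper decision for each $b$. By the symmetry of $f$,
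\[
\int I(\widehat\lambda,H,u)f(u)\,du\ge\int_{-A}^A\int_{|b|}^A(u-|b|)f(u)\,du\,db=\sigma_A .
\]
So $\int_B\E_\lambda I\,d\lambda\ge\sigma_A|B|-o(1)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\sup_BR_n/\Lambda_n\le1-\eta$ along a subsequence, for some $\eta>0$. By \eqref{eq:early} and Lemma~\ref{lem:dp}(a), $\sup_B\PP_\lambda(\tau_n\le n/L)\to0$ along it. The hypothesis of Lemma~\ref{lem:stage} always holds when $t=s+1$. Sum its conclusion over $L^3\le s\le n/L$, where $\sum1/s\sim L$. We obtain
\[
\frac1{|B|}\int_B\frac{R_n}{\Lambda_n}\,d\lambda\ge2\sigma_A-o(1).
\]
This is a contradiction when $A$ is large.

The set of $\theta$ with $\limsup_nR_n/\Lambda_n<1$ is the union, over integers $N,q\ge2$, of the Borel sets $\{\theta:\sup_{n\ge N}R_n/\Lambda_n\le1-1/q\}$. Each of these is null by the first claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:etc}]
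It suffices to treat those $n$ for which $\sup_BR_n/\Delta_n\le\sqrt nL$. Each forced rejection costs $R_{n,t}=\Delta_{n-t}\ge\Delta_n$. Hence $m\le s:=\lceil\sqrt nL\rceil$, and Lemma~\ref{lem:stage} applies with this $s$ to every $t\in(s,n/2]$. Take $A=1$. By \eqref{eq:early}, there is a constant $a\in(0,1/4)$ such that $4\sup_B\PP_\lambda(\tau_n\le an)\le\sigma_1/2$ for large $n$. Summing over $s<t\le an$ gives
\[
\frac1{|B|}\int_B\frac{R_n}{(1-\gamma)\Delta_n}\,d\lambda\ge\Bigl(\frac{a\sigma_1}2-o(1)\Bigr)\sqrt nL .
\]
Since $1-\gamma$ is bounded away from zero on $K$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\mu\in K$, $F=F_{1/\mu}$ and $m=\lceil L^2\rceil$.

\paragraph{Step 1: The loss of a perturbed threshold.}
For $\nu\in\mathcal M$ and $k\ge1$, define the oriented integral
\[
\ell_k(\nu)=\int_{y_k(\mu)}^{y_k(\nu)}\bigl(\psi(z)-v_k(\mu)\bigr)\,\mu^{-1}e^{-z/\mu}\,dz\ \ge0 .
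\]
For $\nu\notin\mathcal M$ put $\ell_k(\nu)=\Delta_k$. For $t>m$ and $s=\min\{t-1,h\}$, conditioning on $\mathcal F_{t-1}$ gives
\[
R_{n,t}=\E\bigl[\one\{\tau\ge t\}\,\ell_{n-t}(\widehat\mu_s)\bigr].
\]
In all cases $\ell_k\le\E|X_1-v_k|\le(k+1)v_1$. Also $\Delta_n\ge n^{-C}\Delta_1$ by Lemma~\ref{lem:dp}(b). So we may discard an event of probability $n^{-\omega(1)}$ at each stage, at a total cost of $o(\Delta_n)$.

Now let $\nu\in K'$, $\xi=\nu/\mu-1$ and $d=y_k(\nu)-y_k(\mu)$. Choose $k_0$ so that, for $k\ge k_0$ and throughout $K'$, we have $p_k\le1/2$, $0<y_k'\le2\log k$, and \eqref{eq:psi} holds with $\eta=1$ for all $y\ge y_k$. For such $k$,
\[
\ell_k(\nu)=\mu^{-1}\psi'(y_k)\,p_k\,\frac{d^2}2\,e^{O(|d|)} .
\]
Lemma~\ref{lem:dp}(c) gives $d=(1+o(1))\mu\xi\log k$ as $k\to\infty$. With Lemma~\ref{lem:dp}(a),
\begin{equation}\label{eq:quad}
\ell_k(\nu)=(1+o(1))\,\frac{1-\gamma}2\,\Delta_k\,\xi^2\log^2k\;e^{O(|\xi|\log k)},
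\end{equation}
uniformly in $\nu\in K'$.

\paragraph{Step 2: The first half of the horizon.}
The stages $t\le m$ contribute $\sum_{t\le m}\Delta_{n-t}=O(L^2\Delta_n)$.

Let $m<t\le h$ and $s=t-1$. By \eqref{eq:conc}, $\PP(\widehat\mu_s\notin K')\le2e^{-L^2/C}$, so we discard this event. Since $L\le\sqrt s$ and $e^x\le1+xe^x$, \eqref{eq:conc} also gives
\[
\E\bigl[\xi_s^2e^{CL|\xi_s|}\bigr]\le\frac1s+O(Ls^{-3/2}).
\]
By Lemma~\ref{lem:dp}(b), $\Delta_{n-t}\le(1+Cs/n)\Delta_n$. Moreover
\[
\sum_{s=m}^{h-1}\Bigl(1+\frac{Cs}n\Bigr)\Bigl(\frac1s+\frac{CL}{s^{3/2}}\Bigr)\le L+O(1).
\]
Thus \eqref{eq:quad} yields $\sum_{t\le h}R_{n,t}\le(1+o(1))\Lambda_n$.

\paragraph{Step 3: The second half of the horizon.}
Here the estimate is $\widehat\mu_h$. By \eqref{eq:conc}, we may work on the event $\{|\xi_h|\le n^{-1/3}\}\in\mathcal F_h$. On it, $\widehat\mu_h\in K'$ for large $n$. For $k_0\le i\le n$ we have $|y_i(\widehat\mu_h)-y_i(\mu)|\le2\mu Ln^{-1/3}$, and so
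\[
F(v_i(\widehat\mu_h))\le F(v_i)+2p_iLn^{-1/3}\le F(v_i)\Bigl(1+\frac{CLn^{-1/3}}i\Bigr).
\]
The product of the last factors over $i\le n$ is at most $2$ for large $n$. Let $t=n-k>h$ with $k\ge1$, and put $k'=\max\{k+1,k_0\}$. The rewards after time $h$ are independent of $\mathcal F_h$. Hence, by \eqref{eq:sandwich} and Lemma~\ref{lem:dp}(b),
\[
\PP(\tau\ge t\mid\mathcal F_h)\le2\prod_{i=k'}^{n-h-1}F(v_i)\le\frac{2\Delta_{n-h}}{\Delta_{k'}}\le\frac{C\Delta_n}{\Delta_k}.
\]
For $k\ge k_0$, \eqref{eq:quad} gives $\ell_k(\widehat\mu_h)\le C\Delta_kL^2\xi_h^2$. For $k<k_0$, we have $\ell_k\le(k+1)v_1\le C\Delta_k$. Therefore
\[
\sum_{t>h}R_{n,t}\le C\Delta_n\bigl(nL^2\,\E\xi_h^2+k_0\bigr)+o(\Delta_n)=O(L^2\Delta_n).
\]
Together with Step 2, this proves $R_n\le(1+o(1))\Lambda_n$.

\paragraph{Step 4: The reverse inequality.}
Let $L^3\le s\le n/L$ and $E_s=\{\tau>s,\ \widehat\mu_s\in K'\}$. The upper bound just proved, \eqref{eq:early} and \eqref{eq:conc} give $\PP(E_s^c)=o(1)$, uniformly in $s$. By Cauchy--Schwarz and \eqref{eq:conc},
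\[
\E\bigl[\one_{E_s}\xi_s^2e^{-CL|\xi_s|}\bigr]\ge\frac1s-CL\,\E|\xi_s|^3-\bigl(\E\xi_s^4\;\PP(E_s^c)\bigr)^{1/2}=\frac{1-o(1)}s .
\]
So \eqref{eq:quad} gives $R_{n,s+1}\ge(1-o(1))\frac{1-\gamma}2\Delta_nL^2/s$. Summing over $s$ yields $R_n\ge(1-o(1))\Lambda_n$.

Finally, the bound on the competitive ratio follows from $\CR_n=\CR_n^*(1-R_n/v_n)$ and $\Delta_n\le v_n/n$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Let $F\in\mathcal R_\beta$ and $M_n=\max_{t\le n}X_t$. We use three known facts. For the first two, see \citet[Chapters 0--1 and Proposition~2.1]{resnick1987}. The third is due to \citet{kennedy1991}.
\begin{enumerate}[label=(F\arabic*)]
\item The convergence $U(tx)/U(t)\to x^\beta$ is locally uniform in $x>0$. Also $t\int_t^\infty U(z)z^{-2}dz\sim U(t)/(1-\beta)$.
\item If $\beta>0$, then $t\,\PP(X_1\ge xU(t))\to x^{-1/\beta}$ for all $x>0$. Moreover $M_n/U(n)$ converges in distribution to a Fr\'echet law, and its mean converges to the mean $\Gamma(1-\beta)$ of that law. In particular, $M_n/U(n)$ is uniformly integrable.
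\item If $\beta>0$, then $k(1-F(v_k))\to1-\beta$ and $v_k\sim(1-\beta)^{-\beta}U(k)$. Hence $v_n/\OPT_n\to\rho(\beta)$.
\end{enumerate}
Choose $\varepsilon\le1/10$ with $4\varepsilon+2\varepsilon\log(1/\varepsilon)\le\delta$, and let $m=\lfloor\varepsilon n\rfloor$.

\paragraph{Step 1: Accuracy of the thresholds.}
Let $S_1,S_2,\dots$ be the partial sums of i.i.d.\ standard exponential variables. Put
\[
Z_j=\log_2(S_{2j}/S_j),\qquad D_j=|\log(S_j/j)|+(\log j+3/\varepsilon)\,|Z_j-1| .
\]
By Chebyshev's inequality, $\log(S_j/j)$ and $Z_j-1$ are $O_\PP(j^{-1/2})$. So $D_j\to0$ in probability. Fix $j$ with $\PP(D_j\ge\varepsilon/4)\le\varepsilon$. This choice does not involve $F$ or $\beta$.

Write $X_t=U(1/W_t)$ with $W_t$ i.i.d.\ uniform on $(0,1)$. The $j$-th and $2j$-th smallest of $W_1,\dots,W_m$, multiplied by $m$, converge jointly in distribution to $(S_j,S_{2j})$. By (F1), $\PP(Q_2>0)\to1$ and $(Q_1/U(m),\widehat\beta)$ converges in distribution to $(S_j^{-\beta},\beta Z_j)$. Therefore
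\[
\widehat D:=\Bigl|\log\frac{Q_1}{U(m)}+\widehat\beta\log j\Bigr|+\frac3\varepsilon\,|\widehat\beta-\beta|
\]
converges in distribution to a variable that is at most $D_j$. The event $G=\{Q_2>0,\ \widehat D<\varepsilon/4\}\in\mathcal F_m$ thus satisfies $\liminf_n\PP(G)\ge1-\varepsilon$.

The function $\log\kappa$ is Lipschitz on $[0,\infty)$ with constant $2/\varepsilon$. For $m\le k\le n$ and large $n$ we have $\log(k/m)\le1/\varepsilon$, and $U(k)\sim U(m)(k/m)^\beta$ uniformly in $k$. So on $G$, for large $n$,
\[
\Bigl|\log\frac{T_k}{(1-2\varepsilon)\kappa(\beta)U(k)}\Bigr|\le\widehat D+o(1)\le\frac\varepsilon2 .
\]
It follows that
\begin{equation}\label{eq:T}
(1-3\varepsilon)\,\kappa(\beta)U(k)\le T_k\le(1-\varepsilon)\,\kappa(\beta)U(k)\qquad(m\le k<n-m).
\end{equation}
In Steps 2 and 3, probabilities and expectations involving $\tau$ are conditional on an initial sample in $G$. The bounds use only \eqref{eq:T}, so they are uniform over such samples.

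\paragraph{Step 2: The case $\beta=0$.}
Here $\kappa(0)=1$. For every fixed $a>1$ and large $n$, we have $T_k\le(1-\varepsilon)U(n)\le U(n/a)$, while $\PP(X_1\ge U(n/a))\ge a/n$. Since $a$ is arbitrary, $\PP(\tau\le n-m)\to1$. On that event $X_\tau\ge(1-3\varepsilon)U(m)$, and $U(m)\sim U(n)$. On the other hand, by (F1),
\[
\OPT_n\le U(n)+n\,\E(X_1-U(n))^+=n\int_n^\infty U(z)z^{-2}dz\sim U(n).
\]
Accounting for $\PP(G)$, we get $\liminf_n\CR_n\ge(1-\varepsilon)(1-3\varepsilon)\ge1-\delta$.

\paragraph{Step 3: The case $\beta>0$.}
Since $\kappa(\beta)\le(1-\beta)^{-\beta}$, (F3) and \eqref{eq:T} give $T_k\le v_k$ for large $n$. Consider the rule on the last $n-m$ rewards that follows $\tau$ through stage $n-m$ and is optimal afterwards. It never rejects a reward above the DP threshold. Its value exceeds that of $\tau$ by at most $v_m\PP(\tau>n-m)$. Applying Lemma~\ref{lem:regret} to it gives
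\begin{equation}\label{eq:three}
\E X_\tau\ge v_{n-m}-v_m\PP(\tau>n-m)-\E\bigl[(v_{n-\tau}-X_\tau)^+\one\{\tau\le n-m\}\bigr].
\end{equation}
By (F3), $v_{n-m}/v_n\to(1-\varepsilon)^\beta\ge1-\varepsilon$, and
\[
\frac{v_m}{v_n}\,\PP(\tau>n-m)\le\frac{v_m}{v_n}\prod_{k=m}^{n-m-1}F(v_k)\longrightarrow\varepsilon^\beta\Bigl(\frac\varepsilon{1-\varepsilon}\Bigr)^{1-\beta}\le2\varepsilon .
\]
We claim that the last expectation in \eqref{eq:three} is at most $2\varepsilon\log(1/\varepsilon)\,v_n$ for large $n$.
\begin{itemize}
\item If $\beta\le1-\varepsilon$, then $\kappa(\beta)=(1-\beta)^{-\beta}$, so $T_k\ge(1-4\varepsilon)v_k$. The expectation is at most $4\varepsilon v_n$, and $\log(1/\varepsilon)>2$.
\item If $\beta>1-\varepsilon$, then $\kappa(\beta)=\varepsilon^{-\beta}$. By (F2), a new reward reaches $T_k$ with probability at most $(1+o(1))(1-3\varepsilon)^{-1/\beta}\varepsilon/k\le2\varepsilon/k$. A union bound gives $\PP(\tau\le n-m)\le2\varepsilon\log(1/\varepsilon)$, and the integrand is at most $v_n$.
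\end{itemize}
Accounting for $\PP(G)$, we conclude that
\[
\liminf_{n\to\infty}\CR_n\ge(1-\varepsilon)\bigl(1-3\varepsilon-2\varepsilon\log(1/\varepsilon)\bigr)\rho(\beta)\ge(1-\delta)\rho(\beta). \qquad\qed
\]

\subsection{Proof of Corollary~\ref{cor:both}}\label{app:both}

Reject $m=\lceil L^2\rceil$ rewards, and let $\widehat F_m$ be their empirical distribution function. If $\inf_{\theta>0}\|\widehat F_m-F_\theta\|_\infty\le m^{-1/8}$, continue with Algorithm~\ref{alg:seq}. Otherwise continue with Algorithm~\ref{alg:free}. For large $n$, both algorithms reject these $m$ rewards anyway. Given $\mathcal F_m$, each has expected reward in $[0,v_n]$. So the value of the combined policy differs from that of either algorithm by at most $v_n$ times the probability of choosing the other.

We use the inequality $\PP(\|\widehat F_m-F\|_\infty>x)\le2e^{-2mx^2}$ \citep{massart1990}. Under $F_\theta$ with $\theta\in\Theta$, Algorithm~\ref{alg:free} is chosen with probability at most $2e^{-2m^{3/4}}=n^{-\omega(1)}$. The regret changes by $o(\Delta_n)$, so Theorem~\ref{thm:upper} still holds. In particular $\CR_n/\CR_n^*\to1$, which implies the bound of Theorem~\ref{thm:free} for these laws.

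A law $F_\theta$ with $0<\theta\le c$ has index $c/\theta\ge1$, so it lies in no class $\mathcal R_\beta$. It remains to consider $F\notin\{F_\theta:\theta>0\}$. This family is closed in the supremum norm. Indeed, a uniform limit of its members is a continuous distribution function, whereas the pointwise limits as $\theta\to0$ or $\theta\to\infty$ take only the values $0$ and $1$. So $F$ is at positive distance from the family, and Algorithm~\ref{alg:free} is chosen with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:impossible}}\label{app:impossible}

Put $\beta=1/\theta$. We first show that a small change of slope far in the tail makes the policy stop too early.

\begin{lemma}\label{lem:ramp}
Assume the hypothesis of Theorem~\ref{thm:impossible}. Let $F^b\in\mathcal P_\theta^0$ and $\eta\in(0,1)$. There are numbers $z_n\to\infty$ and a nondecreasing $C^2$ function $g$ with the following properties. The function $g$ vanishes on $(-\infty,0]$, is eventually constant, and satisfies $|g'|,|g''|\le\eta$. With $b_n=b+g(\cdot-z_n)$,
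\[
\PP_{F^{b_n}}(\tau_n>\eta n)\le\eta\qquad\text{for all large }n .
\]
\end{lemma}

\begin{proof}
In this proof $v_n$ and $U$ refer to $F^b$. Let $b_\infty$ be the final value of $b$. For large $n$ we have $U(n)=e^{b_\infty}n^\beta$, and $v_n\le2(1-\beta)^{-\beta}U(n)$ by (F3).

Choose $a>0$ with $\exp(-\eta e^{\theta a})\le\eta/2$, and define $J$ by $e^{J-a}=4(1-\beta)^{-\beta}$. Let $g$ rise smoothly from $0$ to $J$ over an interval $[0,d]$, with $d$ large enough that $|g'|,|g''|\le\eta$. Put $z_n=\beta\log n-a-d$. Take $n$ so large that $z_n>0$ and $b=b_\infty$ on $[z_n,\infty)$. Consider the event
\[
E_n=\Bigl\{\tau_n>\eta n,\ \max_{t\le\eta n}X_t\ge2v_n\Bigr\}.
\]

\emph{Step 1: $E_n$ is unlikely under $F^b$.}
On $E_n$ the policy rejects a reward of at least $2v_n$. Lemma~\ref{lem:regret} gives $\PP_{F^b}(E_n)\le R_n/v_n$. This tends to zero by the hypothesis and (F3).

\emph{Step 2: $E_n$ is unlikely under $F^{b_n}$.}
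Compare the two laws of $\log X_1-b_\infty$. They agree below $z_n$. At $z>z_n$ the old density is $\theta e^{-\theta z}$. The new density is $\theta e^{-\theta y}/(1+g'(y-z_n))$, where $y+g(y-z_n)=z$. Since $y\ge z-J$, the density ratio is at most $e^{\theta J}$. The region $z>z_n$ has probability $e^{\theta(a+d)}/n$. So the likelihood ratio of $n$ rewards has second moment under $F^b$ at most
\[
\bigl(1+e^{2\theta J+\theta(a+d)}/n\bigr)^n\le C_\eta:=\exp\bigl(e^{2\theta J+\theta(a+d)}\bigr).
\]
The seed has the same law in both experiments. By Cauchy--Schwarz, $\PP_{F^{b_n}}(E_n)\le(C_\eta\PP_{F^b}(E_n))^{1/2}\to0$.

\emph{Step 3: Large rewards come early under $F^{b_n}$.}
The event $Y\ge\beta\log n-a$ has probability $e^{\theta a}/n$. On it, $\exp(Y+b_n(Y))\ge e^{J-a}U(n)\ge2v_n$. Hence
\[
\PP_{F^{b_n}}(\tau_n>\eta n)\le\PP_{F^{b_n}}(E_n)+\bigl(1-e^{\theta a}/n\bigr)^{\lfloor\eta n\rfloor}\le\eta/2+o(1).\qedhere
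\]
\end{proof}

\paragraph{Constructing one distribution.}
Let $\eta_i=1/(i+1)$, $b^{(0)}=0$ and $n_0=0$. For $i\ge1$, apply Lemma~\ref{lem:ramp} to $b^{(i-1)}$ and $\eta_i$. Choose a horizon $n_i>n_{i-1}$ at which its conclusion holds. Call the resulting function $b^{(i)}$, and let $\zeta_i=z_{n_i}$ be the point where its new rise begins. By taking $n_i$ large, we can also ensure that
\[
\zeta_i\ge i,\qquad b^{(i-1)}\text{ is constant on }[\zeta_i,\infty),\qquad n_{i-1}e^{-\theta\zeta_i}\le\eta_{i-1}.
\]
Each $F^{b^{(i)}}$ lies in $\mathcal P_\theta^0$, so the induction continues.

Let $b=\lim_ib^{(i)}$ and $F=F^b$. The rises do not overlap, and $|b'|,|b''|\le\eta_i$ on the $i$-th one. So $F\in\mathcal P_\theta$. Generate rewards from $F$ and from $F^{b^{(i)}}$ using the same exponential variables. Since $b=b^{(i)}$ on $[0,\zeta_{i+1}]$, the first $n_i$ rewards differ with probability at most $n_ie^{-\theta\zeta_{i+1}}\le\eta_i$. Therefore
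\[
\PP_F(\tau_{n_i}>\eta_in_i)\le2\eta_i\to0 .
\]

\paragraph{Bounding the ratio.}
Fix $\eta\in(0,1)$. For large $i$, under $F$,
\[
\E X_{\tau_{n_i}}\le\OPT_{\lfloor\eta n_i\rfloor}+\E\bigl[M_{n_i}\one\{\tau_{n_i}>\eta_in_i\}\bigr].
\]
Since $F\in\mathcal R_\beta$, (F2) shows that the first term is $(\eta^\beta+o(1))\OPT_{n_i}$. The second is $o(\OPT_{n_i})$ by uniform integrability. Letting $\eta\downarrow0$ gives $\CR_{n_i}(\tau_{n_i};F)\to0$. \qed

\end{document}
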